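# A Step-Size Law for Reducing Confidence: Linear Heads on Arbitrary Features of Gaussian-Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

RCAD regularizes a classifier by lowering its confidence on adversarial examples generated with a large step. We ask how many labels this inductive bias can save, and how the saving depends on the step. We study linear heads on an arbitrary frozen, locally Lipschitz feature map with $p$ coordinates. Inputs follow a known distribution that is a 1-Lipschitz image of a Gaussian. Consider the heads whose input gradients are bounded in mean square, and whose logits stay bounded in mean square under worst-case perturbations of length $R\ge1$. At any fixed small accuracy, the worst-case number of labels $n$ needed to compete with the best such head in logistic loss satisfies
$$\log n=\Theta\Big(\frac{\log p}{R}+\log\log p\Big).$$
At $R=1$, order $p$ labels can be necessary, while for $R\ge\log p$ polylogarithmically many suffice for every feature map. The general upper bound uses a learner that searches a finite net, which we do not claim is computationally efficient. For Lipschitz features with a well-conditioned mean Jacobian, ordinary empirical risk minimization under the confidence constraint needs $O((1+p/R^2)\log^2p)$ labels.

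## 1 Introduction

A linear head on $p$ features generally needs about $p$ labels. Familiar regularizers reduce this number by restricting the weights, for instance by making them small or sparse. Their guarantees depend on the coordinates in which the features are written, and a pretrained network need not supply the right ones.

Setlur, Eysenbach, Smith and Levine [1] proposed a bias that concerns only predictions. Their method, RCAD, moves each training input far along an adversarial direction and discourages confidence at the resulting point. They observed that the gains are largest when labels are scarce, and that they require steps much longer than those of adversarial training. Their theory covers predictors that are linear in a Gaussian input and, for isotropic noise, uses a sample size at least proportional to the dimension. They leave nonlinear models, including neural tangent features, for future work. It has therefore remained unclear whether this bias can make a model learnable from far fewer labels than it has parameters.

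There is reason for doubt. A confidence constraint does not say which label a perturbed point should receive. It only limits the size of the logit there, and the features may behave arbitrarily away from the data.

The main contribution of this work is a *step-size law* that measures the statistical value of such a constraint. We consider heads with bounded mean-square gradient on any frozen, locally Lipschitz feature map, with a known Gaussian-generated input distribution. At fixed accuracy, limiting confidence within distance $R\le\log p$ brings the number of labels down to $(2Rp^{1/R})^{O(1)}$. No learner can improve on $\max\{p^{\Omega(1/R)},\log p\}$ in the worst case. The bound does not involve the input dimension, the depth or weights of the feature map, or the conditioning of the features. It applies equally to pretrained backbones, random features, polynomial features and finite-width tangent features.

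The law concerns the inductive bias, with worst-case perturbations. It is not a convergence theorem for the one-step training procedure of [1].

## 2 Related Work

| Result | Functions | Restriction | Labels at fixed accuracy |
|---|---|---|---|
| [1] | linear, Gaussian mixture | RCAD iterations | at least order $d$ assumed, for isotropic noise |
| [8] | all functions, Gaussian inputs | Lipschitz | $d^{\Theta(1)}$ |
| [6, 7] | fixed degree, Boolean cube | bounded everywhere | $\Theta(\log d)$ |
| This paper | any $p$ features, Gaussian-generated inputs | gradient bound, confidence bound at radius $R$ | $(p^{1/R}\log p)^{\Theta(1)}$ |

**Reducing confidence away from the data.** Learning with a Universum [2] asks a classifier to be undecided on auxiliary examples. Zhang and LeCun [3] apply this idea to deep networks and give a qualitative justification through Rademacher complexity. Stutz et al. [4] lower confidence on adversarial examples in order to reject attacks. These works do not quantify a saving in labels in terms of the number of features and the step size.

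**Adversarial training.** Requiring the label to survive a perturbation can increase sample complexity [5]. Our constraint allows the predicted label to change, and we measure error on clean inputs.

**Learning bounded functions.** The closest results are on the Boolean cube. Eskenazis and Ivanisvili [6] learn bounded polynomials of fixed degree from $O(\log d)$ examples. Eskenazis, Ivanisvili and Streck [7] prove corresponding entropy estimates and lower bounds. Their upper bounds use the Bohnenblust–Hille inequality and junta theorems, which are specific to that function space. We show that polylogarithmic entropy holds in *every* linear space, and determine what happens when boundedness holds only near the data. For polynomials on the cube, their bounds remain sharper than ours. Smoothness alone gives entropy polynomial in the dimension, as shown by Bizeul and Klartag [8].

**Proof techniques.** Bernstein's inequality is used to control low-degree parts of bounded functions in Pisier's $K$-convexity estimate [9] and by Iyer et al. [10]. Our first lemma combines that idea with the dimension argument familiar from lower bounds for linear models [11]. Our passage from gradients at one point to whole functions is motivated by Talagrand's Sudakov minoration for second-order Gaussian chaos [12]; see also [13]. We need a statement in every order, which we prove directly with the help of Maurey's sampling argument [14].

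## 3 Measuring Confidence Along Adversarial Directions

**Notation.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. An input distribution $\mu$ on $\mathbb R^{d_0}$ is *Gaussian-generated with $r$ components* if it is a mixture of the laws of $\Psi_1(G),\dots,\Psi_r(G)$, where $G\sim\gamma$ and each $\Psi_c$ is 1-Lipschitz. This normalization makes the noise scale our unit of length. After rescaling, examples include the Gaussian mixture of [1], the uniform distribution on a solid cube, and the output of any Lipschitz generator.

Fix a locally Lipschitz map $\phi:\mathbb R^{d_0}\to\mathbb R^p$ with $p\ge3$. A *head* is a function $f_\theta=\langle\theta,\phi\rangle$. We write
$$|\nabla f|(x)=\limsup_{x'\to x}\frac{|f(x')-f(x)|}{|x'-x|}.$$
Labels $y\in\{-1,1\}$ have an arbitrary conditional distribution given $x$. The risk is $\mathcal L(f)=\mathbb E\log(1+e^{-yf(x)})$, and $\hat{\mathcal L}$ is its average over $n$ independent examples. The letters $C,c$ denote positive absolute constants whose values may change.

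**Adversarial confidence.** For a step size $R\in[1,\infty]$, define
$$\operatorname{conf}_R(f)=\Big(\mathbb E_{x\sim\mu}\sup_{|\Delta|\le R}f(x+\Delta)^2\Big)^{1/2}.$$
For $B\ge1$, our comparison class is
$$\mathcal F_{R,B}=\big\{f_\theta:\ \operatorname{conf}_R(f_\theta)\le B,\ \ \mathbb E_\mu|\nabla f_\theta|^2\le B^2\big\}.$$
It is convex, and it is unchanged by invertible linear transformations of the features.

This formulation differs from the RCAD objective in three ways. *(i)* We use the worst perturbation in place of one gradient step. *(ii)* We measure confidence by the logit size $|f|$, which is the negative logarithm of the entropy surrogate $e^{-|f|}$ analyzed in [1]. *(iii)* We impose a constraint under $\mu$ in place of a penalty on the training set.

Some regularity condition, such as our gradient bound, is necessary. The span of $p$ disjoint hat functions on $[0,1]$ contains $e^{cp}$ well-separated heads that are bounded everywhere.

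**The learner.** The learner knows $\mu$ and $\phi$, and we count only labeled examples. Given $\varepsilon\in(0,1]$, it proceeds as follows.

1. Without using labels, choose a smallest set $\mathcal N\subset\mathcal F_{R,B}$ that approximates every member of $\mathcal F_{R,B}$ within $\varepsilon/4$ in $L^2(\mu)$.
2. Clip each function in $\mathcal N$ to $[-\log(4/\varepsilon),\log(4/\varepsilon)]$.
3. Return the clipped function with the smallest training loss.

**Informal understanding.** Suppose a head responds to a direction $e$, yet its logit is still moderate after a step of length $R$ along $e$. Then its response must bend, which requires components of degree proportional to $R$ in that direction. High-degree components in different directions are nearly orthogonal, so a $p$-dimensional space can supply them only for a restricted family of directions. Along the other directions, any appreciable dependence produces overconfidence. The constraint removes that dependence before any label is seen.

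## 4 Results: How Many Labels Does Reduced Confidence Save?

Throughout, put
$$\bar R=\min\{R,\log p\},\qquad Q=2\bar R\,p^{1/\bar R}.$$
The proofs for this section are in Appendix B.

### 4.1 How does the number of labels depend on the step size?

**Theorem 4.1 (upper bound for every feature map).** *Let $\mu$ be Gaussian-generated with $r$ components, let $\phi$ be locally Lipschitz, and let $\varepsilon,\delta\in(0,1]$. If*
$$n\ge r\,Q^{C(B/\varepsilon)^9}\log(2/\delta),$$
*then for every conditional distribution of the labels, with probability at least $1-\delta$, the learner of Section 3 returns $\hat f$ with*
$$\mathcal L(\hat f)\le\inf_{f\in\mathcal F_{R,B}}\mathcal L(f)+\varepsilon.$$

Let $n^*(p,R)$ be the least number of labels that permits this guarantee with probability $3/4$, for every $\phi$ and every one-component $\mu$. The learner may depend on both $\phi$ and $\mu$, and may return any function.

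**Theorem 4.2 (step-size law).** *Fix $B\ge2$ and $0<\varepsilon\le1/200$. For all sufficiently large $p$ and all $R\in[1,\infty]$,*
$$n^*(p,R)\ge c\max\{p^{1/(101R)},\log p\},\qquad n^*(p,1)\ge cp.$$
*Consequently, with constants depending only on $B$ and $\varepsilon$,*
$$\log n^*(p,R)=\Theta\Big(\frac{\log p}{R}+\log\log p\Big).$$

The lower bounds hold with standard Gaussian inputs and a correctly specified logistic model. The bound $p^{1/(101R)}$ already occurs for polynomial features.

A step at the noise scale therefore leaves the cost at least linear in $p$. A sufficiently large constant step reduces it to any prescribed power $p^a$ with $a>0$. The cost is polylogarithmic exactly when $R=\Omega(\log p/\log\log p)$.

### 4.2 When is constrained empirical risk minimization enough?

For well-conditioned features, both the net and the gradient constraint can be dropped.

**Theorem 4.3 (uniform convergence).** *Let $\mu$ be the law of $\Psi(G)$, with $\Psi$ 1-Lipschitz. Suppose $\Phi=\phi\circ\Psi$ is $L$-Lipschitz, and its mean Jacobian $A=\mathbb E\nabla\Phi(G)$ satisfies $AA^\top\succeq(L/\kappa)^2I_p$, where $L>0$ and $1\le\kappa\le p$. Then*
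$$\mathbb E\sup_{\operatorname{conf}_R(f_\theta)\le B}\big|\mathcal L(f_\theta)-\hat{\mathcal L}(f_\theta)\big|\le C\kappa B\Big(1+\frac{\sqrt p}{R}\Big)\frac{\log p}{\sqrt n}.$$

Every minimizer of training loss under the confidence constraint thus has expected excess risk at most twice this bound, relative to the best head satisfying the constraint. The hypothesis only needs to hold in some basis of the feature space, and the learner need not know that basis. For example, take Gaussian inputs and $\phi(x)=U\tanh(Wx)$, where $W$ has orthonormal rows and $U$ is any invertible matrix. The hypothesis then holds with $\kappa=2$ after a change of basis. At $R=\infty$, the constraint does not require knowledge of $\mu$.

### 4.3 Additional consequences

**Boolean inputs.** The same proof extends the phenomenon of [6, 7] to arbitrary linear spaces on the cube.

**Corollary 4.4.** *Let $V$ be any space of dimension at most $p$ of functions on $\{-1,1\}^d$. The functions $f\in V$ with $\|f\|_\infty\le1$ and total influence $\sum_S|S|\hat f(S)^2\le B^2$ have an $\varepsilon$-net, in $L^2$ of the uniform measure, of log-cardinality at most $(2\log p)^{C(B,\varepsilon)}$.*

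**Why the label must be allowed to change.** Under $\gamma$, suppose a classifier assigns each label to at least a quarter of the inputs. By Gaussian isoperimetry, a perturbation of length $R$ flips its prediction on all but a $2e^{-(R-1)^2/2}$ fraction of inputs. So label-preserving robustness is unattainable for such classifiers at the large radii where a confidence constraint saves the most labels.

## 5 Analysis: Why Do Large Steps Help?

We show that $\mathcal F_{R,B}$ contains few essentially different functions. The argument first counts their gradients near one input, and then passes to whole functions. Detailed proofs are in Appendix A.

**Setup.** In the three lemmas, inputs have law $\gamma$ and $1\le R<\infty$. Let $V$ be a linear space of Borel functions of dimension at most $p$. Call $f\in V$ *admissible* if there is a Borel function $f^\sharp$ with
$$\sup_{|\Delta|\le R}|f(x+\Delta)|\le f^\sharp(x),\qquad\|f^\sharp\|_2\le1.$$

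Let $h_k$ be the orthonormal Hermite polynomials. Let $\mathbf H_k(x)$ be the symmetric $k$-tensor with $\langle e^{\otimes k},\mathbf H_k(x)\rangle=h_k(\langle e,x\rangle)$ for unit vectors $e$. Tensors carry the Euclidean norm. With $A_k(f)=\mathbb E[f\mathbf H_k]$,
$$f=\sum_k\langle A_k(f),\mathbf H_k\rangle,\qquad\|f\|_2^2=\sum_k\|A_k(f)\|^2,\qquad\mathbb E|\nabla f|^2=\sum_kk\|A_k(f)\|^2,$$
where the last identity holds on the Gaussian Sobolev space. For a $k$-tensor $Z$, the vector field $Z\cdot\mathbf H_{k-1}$ is obtained by contracting indices $2,\dots,k$.

**Lemma 5.1 (few gradients at one point).** *Let $U\subset L^2(\gamma)$ have dimension at most $p$, and let*
$$W=\big\{\mathbb E[G\,u(G)]:\ u\in U,\ \|u\|_2\le1,\ |\mathbb Eu(G+\Delta)|\le1\text{ for all }|\Delta|\le R\big\}.$$
*For $0<\eta\le1$, every $\eta$-separated subset of $W$ has at most $e^{\mathcal E}$ points, where*
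$$\mathcal E=2^{17}\eta^{-6}R^4p^{8/(\eta R)}.$$

To apply this lemma near each input, fix an integer $m\ge2$ and put $\tau=m^{-1/2}$, $\rho=(1-\tau^2)^{1/2}$. The smoothed gradient of $f$ is
$$v_f(x)=\mathbb E[G\,f(\rho x+\tau G)]=\sum_{k\ge1}c_k\,A_k(f)\cdot\mathbf H_{k-1}(x),\qquad c_k=\tau\rho^{k-1}\sqrt k.\tag{1}$$
Let $q_f$ be its Hermite truncation to degree $D=\lceil2m\log(2/\eta^2)\rceil$. Note that $D\ge m$.

**Lemma 5.2 (a common dictionary).** *Let $f_1,\dots,f_N$ be admissible. There is a collection $\mathcal Q$ of at most $e^{\mathcal E+CD}$ polynomial vector fields, each of degree at most $D$ and $L^2$ norm at most one, such that at least half of the indices $i$ satisfy*
$$\mathbb E_x\min_{q\in\mathcal Q}|q_{f_i}(x)-q(x)|^2\le(15\eta)^2.$$

The minimum is inside the expectation, so a function may use a different dictionary element at each input. There are infinitely many ways to make these choices. The next lemma shows that they produce few *symmetric* Hermite coefficients. Symmetry is available because $v_f$ is a gradient field.

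**Lemma 5.3 (patching).** *Let $q_1,\dots,q_M$ be polynomial vector fields of degree at most $D$ with $\|q_j\|_2\le1$. Let $1\le k\le D$, $0<\zeta\le1$ and $\ell=\max\{2,\log M\}$. Consider the symmetric $k$-tensors $A$ with $\|A\|\le1$ such that*
$$\big\|A-\mathbb E[q_{j(x)}(x)\otimes\mathbf H_{k-1}(x)]\big\|\le\zeta$$
*for some measurable $j:\mathbb R^d\to[M]$. They can be covered by $\exp((\ell/\zeta)^{CkD})$ balls of radius $4k\zeta$.*

Together, the lemmas give our main structural result.

**Theorem 5.4 (entropy of low-confidence heads).** *Let $\mu$ be Gaussian-generated with $r$ components, let $\phi$ be locally Lipschitz, and let $0<\varepsilon\le1$. Then $\mathcal F_{R,B}$ contains an $\varepsilon$-net in $L^2(\mu)$ of log-cardinality at most $r\,Q^{C(B/\varepsilon)^9}$.*

## 6 Conclusion

We determined, up to constants in the exponent, the worst-case number of labels needed under a bound on adversarial confidence. The setting is linear heads with bounded mean-square gradient, on frozen features of Gaussian-generated data. The answer depends only on the number of features and the step size, and it falls from at least linear to polylogarithmic as the step grows.

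Several limitations remain. The general learner uses the input distribution and need not be efficient. The exponent $(B/\varepsilon)^9$ is not optimized, so Theorem 4.1 is an asymptotic statement and gives no practical sample sizes. As with any inductive bias, the guarantee is useful only when a good predictor satisfies the constraint. It is open for which feature maps the one-step RCAD update attains the law.

## Appendix Outline

A. Proofs for Section 5.

B. Proofs for Section 4.

## A Proofs for Section 5

**Informal proof outline.**

- **Lemma 5.1.** A large separated set contains a widely spread family of directions. Bounded confidence forces high-degree components along these directions, and a trace inequality limits how many the space can hold.
- **Lemma 5.2.** A random sample of the functions represents most of the possible gradients at most inputs.
- **Lemma 5.3.** A patched coefficient is nearly preserved by an operator built from a few dictionary elements. Symmetry gives one such operator for each tensor index. Their product has a Hilbert–Schmidt norm that is independent of $d$.
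- **Theorem 5.4.** We cover each low-degree coefficient and use the gradient bound to discard the rest.

### A.1 Technical Lemmas

We use three standard facts.

**Hypercontractivity [15].** If $P$ is a polynomial of degree at most $D$ and $a\ge2$, then $\|P\|_a\le(a-1)^{D/2}\|P\|_2$ under $\gamma$. Applying Minkowski's inequality to the sum of squared coordinates gives $\|q\|_4^2\le3^D\|q\|_2^2$ for polynomial vector fields of degree at most $D$.

**Bernstein's inequality [16].** A univariate polynomial of degree at most $J$ satisfies $|P'(0)|\le(J/R)\sup_{[-R,R]}|P|$.

**Sudakov's inequality [17].** The image of the Euclidean unit ball under a linear map $P$ can be covered by $\exp(C\|P\|_{\rm HS}^2/\zeta^2)$ balls of radius $\zeta$.

We also need an operator inequality. For $S\subset[k]$, an *operator on $S$* acts on the corresponding factors of $(\mathbb R^d)^{\otimes k}$. Its Hilbert–Schmidt norm is computed on those factors only. In sums and products, it is extended by the identity on any other factors involved.

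**Lemma A.1.** *For $i\in[k]$, let $K_i=\sum_{S\ni i}X_{i,S}$, where $X_{i,S}$ is an operator on $S$. Suppose that $\sum_S\|X_{i,S}\|_{\rm HS}\le\beta$, and that $\sum_{S:\,i\in S\subset T}X_{i,S}$ is positive semidefinite for every $T\subset[k]$. Then for $t\ge0$,*
$$\Big\|\prod_{i=1}^k(I-e^{-tK_i})\Big\|_{\rm HS}\le2^k(1+kt\beta)^k.$$

*Proof.* Let $X$ act on $S$ and $Y$ on $S'$. Their product, as an operator on $S\cup S'$, is the contraction of their coefficient arrays along one set of indices belonging to $S\cap S'$. Cauchy–Schwarz gives
$$\|XY\|_{\rm HS}\le\|X\|_{\rm HS}\|Y\|_{\rm HS}.\tag{2}$$

Consider the algebra of formal families $(Y_T)_{T\subset[k]}$, where $Y_T$ acts on $T$ and $Y_\emptyset$ is a scalar. Multiplication is given by $(XY)_T=\sum_{S\cup S'=T}X_SY_{S'}$. Summing the components is an algebra homomorphism into the operators on $[k]$, so we may compute in this algebra.

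The families supported on sets containing $i$ form an ideal, which contains $I-e^{-tK_i}$. Hence the product in the lemma has only a $[k]$-component. Expanding it gives $2^k$ signed products, each of at most $k$ exponentials. It suffices to bound the $[k]$-component of each by $(1+kt\beta)^k$.

Each such product is the terminal value of $Y'(u)=-K(u)Y(u)$ with $Y(0)=I$, on an interval of length at most $kt$. Here $K(u)$ is piecewise equal to one of the $K_i$. Write $X_S(u)$ for its components. Then $Y_\emptyset\equiv1$, and for $T\ne\emptyset$,
$$Y_T'=-\Big(\sum_{S\subset T}X_S\Big)Y_T-\sum_{T'\subsetneq T}\ \sum_{S:\,S\cup T'=T}X_SY_{T'},\qquad Y_T(0)=0.$$
By positivity, the first term generates contractions in Hilbert–Schmidt norm. Duhamel's formula and (2) give
$$\|Y_T(u)\|_{\rm HS}\le\int_0^u\sum_{T'\subsetneq T}\ \sum_{S:\,S\cup T'=T}\|X_S\|_{\rm HS}\|Y_{T'}\|_{\rm HS}.$$
Put $a_j=\sup_u\sum_{|T|\le j}\|Y_T(u)\|_{\rm HS}$. Each pair $(S,T')$ determines $T$, so $a_j\le1+kt\beta\,a_{j-1}$. Since $a_0=1$, we obtain $a_k\le(1+kt\beta)^k$. ∎

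### A.2 Proof of Lemma 5.1

The set $W$ is convex, symmetric and contained in the unit ball. Take an $\eta$-separated subset with $N\ge2$ points, and put $\lambda=\frac12\log N$.

**A spread family of directions.** Among its nonempty subsets, choose $T$ maximizing $\log|T|-\lambda\operatorname{rad}(T)^2$, where $\operatorname{rad}$ is the radius of the smallest enclosing ball. Comparison with the whole set gives $|T|\ge\sqrt N$, so $|T|\ge2$. The center $w_0$ of the smallest ball enclosing $T$ lies in $\operatorname{conv}T\subset W$.

Let $b$ be a unit vector and $s\ge0$. Any $w\in T$ with $\langle w-w_0,b\rangle\ge s$ satisfies
$$|w-w_0-sb|^2\le\operatorname{rad}(T)^2-s^2.$$
By maximality of $T$, there are at most $|T|e^{-\lambda s^2}$ such points.

All but at most one point of $T$ satisfy $|w-w_0|\ge\eta/2$. Choose $w$ uniformly among these, and set $e=(w-w_0)/|w-w_0|$. With $\Lambda=\lambda\eta^2/4$, we have $\mathbb P(|\langle e,b\rangle|\ge s)\le4\exp(-\Lambda s^2)$. Integrating this tail, for an independent copy $e'$,
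$$\mathbb E\langle e,e'\rangle^{2j}\le4\,j!\,\Lambda^{-j}.\tag{3}$$

**High-degree components are necessary.** Since $(w-w_0)/2\in W$, we can choose a function $u$ that represents it as in the definition of $W$. Put $a_j=\mathbb E_G[u(G)h_j(\langle e,G\rangle)]$. The Hermite generating function gives
$$\mathbb E_Gu(G+te)=\sum_{j\ge0}\frac{a_jt^j}{\sqrt{j!}}.$$
This function is bounded by one on $[-R,R]$, and $a_1=|w-w_0|/2\ge\eta/4$.

Let $J=\lfloor\eta R/8\rfloor$ and $\Sigma=\sum_{j>J}|a_j|R^j/\sqrt{j!}$. If $J=0$, then $\Sigma\ge a_1R\ge\eta/4$. If $J\ge1$, Bernstein's inequality for the degree-$J$ Taylor polynomial gives $\eta/4\le(\eta/8)(1+\Sigma)$, so $\Sigma\ge1$. In both cases,
$$\Sigma\ge\eta/4.\tag{4}$$

**The space has few such components.** Let $\Pi$ be the orthogonal projection onto $U$. Write $h_{j,e}=h_j(\langle e,\cdot\rangle)$ and $C_j=\mathbb E_e[h_{j,e}\otimes h_{j,e}]$. Since $\langle h_{j,e},h_{j,e'}\rangle=\langle e,e'\rangle^j$, inequality (3) gives
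$$\mathbb Ea_j^2\le\mathbb E\|\Pi h_{j,e}\|_2^2=\operatorname{tr}(\Pi C_j)\le\sqrt p\,\|C_j\|_{\rm HS}\le(4p\,j!\,\Lambda^{-j})^{1/2}.$$
Taking expectations in (4),
$$\frac\eta4\le(4p)^{1/4}\sum_{j>J}(R^4/\Lambda)^{j/4}.$$
If $\Lambda\ge16R^4$, the sum is at most twice its first term, so $(\Lambda/R^4)^{J+1}\le2^{14}\eta^{-4}p$. In all cases, therefore,
$$\Lambda\le2^{14}\eta^{-4}R^4p^{1/(J+1)}.$$
The lemma follows from $\log N=8\Lambda/\eta^2$ and $J+1>\eta R/8$. ∎

### A.3 Proof of Lemma 5.2

Write $v_i=v_{f_i}$ and $q_i=q_{f_i}$. Identity (1) follows by Gaussian integration by parts on each Hermite polynomial. We have $c_k^2\le(k/m)e^{-(k-1)/m}\le1$. For $k-1>D$, setting $s=(k-1)/m$ gives $c_k^2\le2se^{-s}\le2e^{-s/2}\le\eta^2$. Hence
$$\|q_i\|_2\le1,\qquad\|v_i-q_i\|_2\le\eta.$$

Define $b_i(x)\ge1$ by $b_i(x)^2=1+\mathbb E_Gf_i^\sharp(\rho x+\tau G)^2$, so that $\mathbb Eb_i^2\le2$. Let $s_0$ be the least integer with $2\cdot4^{-s_0}\le\eta^49^{-D}$, and let $M=\lceil s_0e^{\mathcal E}9^D\eta^{-4}\rceil$. Then $M+1\le e^{\mathcal E+CD}$.

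**Grouping at one input.** Fix $x$ at which every $b_i(x)$ is finite. The functions $u_i=f_i(\rho x+\tau\,\cdot)$ span a space of dimension at most $p$. If $2^s\le b_i(x)<2^{s+1}$, then $u_i/2^{s+1}$ meets the conditions of Lemma 5.1, because $\tau\le1$. Thus $v_i(x)/2^{s+1}\in W$.

By Lemma 5.1, $W$ has a partition into at most $e^{\mathcal E}$ cells of diameter at most $2\eta$. Group the indices with $b_i(x)<2^{s_0}$ by their level $s$ and their cell. There are at most $s_0e^{\mathcal E}$ groups, and within a group
$$|v_i(x)-v_j(x)|\le4\eta\,b_i(x).\tag{5}$$

**Sampling the dictionary.** Draw $M$ independent uniform indices, independently of $x$. Let $\mathcal Q$ consist of their fields $q_j$ together with the zero field. Let $I$ be a further independent uniform index. Call the draw *successful* at $x$ if $I$ belongs to a group that contains a sampled index. In that case, let $I'$ be the first sampled index in the group.

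For every $j$, we have $\mathbb P(I'=j,\text{ success}\mid x)\le1/N$. Using (5) and the two truncation errors, the successful case contributes at most
$$3\,(16\eta^2\cdot2+\eta^2+\eta^2)=102\eta^2$$
to $\mathbb E\min_{q\in\mathcal Q}|q_I(x)-q(x)|^2$.

A group of relative size $w$ contributes $w(1-w)^M\le1/M$ to the failure probability. Given $x$, that probability is therefore at most
$$s_0e^{\mathcal E}/M+4^{-s_0}\mathbb E_Ib_I(x)^2.$$
The mean of this bound is at most $2\eta^49^{-D}$. On failure we use the zero field. By Cauchy–Schwarz and $\|q_i\|_4^2\le3^D$, this case contributes at most $2\eta^2$. Only the conditional bounds are integrated over $x$, so the partitions need not be chosen measurably.

Some dictionary thus has mean error at most $104\eta^2$, averaged over $i$. By Markov's inequality, at least half of the indices have error at most $208\eta^2\le(15\eta)^2$. ∎

### A.4 Proof of Lemma 5.3

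**Step 1: an operator for each field.** Let $g_2,\dots,g_k$ be independent standard Gaussian vectors, and put $x=(g_2+\dots+g_k)/\sqrt{k-1}$. For $k=1$, simply take $x\sim\gamma$. Define positive semidefinite operators
$$K^j=\mathbb E\big[q_j(x)q_j(x)^\top\otimes g_2g_2^\top\otimes\dots\otimes g_kg_k^\top\big].$$
For $k\ge2$,
$$\mathbf H_{k-1}(x)=\sqrt{\frac{(k-1)^{k-1}}{(k-1)!}}\ \mathbb E[g_2\otimes\dots\otimes g_k\mid x].$$
Indeed, both sides are symmetric, so it suffices to pair them with $e^{\otimes(k-1)}$ for unit $e$. The conditional expectation of $\prod_l\langle e,g_l\rangle$ is a multiple of $h_{k-1}(\langle e,x\rangle)$, and integration by parts gives the coefficient $\sqrt{(k-1)!/(k-1)^{k-1}}$.

By Jensen's inequality, every $k$-tensor $Z$, with field $z=Z\cdot\mathbf H_{k-1}$, satisfies
$$\mathbb E\langle z,q_j\rangle^2\le e^{k-1}\langle Z,K^jZ\rangle.\tag{6}$$
This also holds for $k=1$.

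Expanding $g_lg_l^\top=I+(g_lg_l^\top-I)$ gives $K^j=\sum_{S\ni1}X_S^j$, where
$$X^j_S=\mathbb E\Big[q_j(x)q_j(x)^\top\otimes\bigotimes_{l\in S\setminus\{1\}}(g_lg_l^\top-I)\Big].$$
For $T\ni1$, the sum over $1\in S\subset T$ equals $\mathbb E[q_jq_j^\top\otimes\bigotimes_{l\in T\setminus\{1\}}g_lg_l^\top]$, which is positive semidefinite. For $T\not\ni1$, the sum is empty.

For every matrix $Y$, we have $\mathbb E\langle gg^\top-I,Y\rangle^2\le2\|Y\|_{\rm HS}^2$. By independence, the second-moment operator of $\bigotimes_{l\in S\setminus\{1\}}(g_lg_l^\top-I)$ has norm at most $2^{|S|-1}$. Testing $X_S^j$ against a unit array and applying Cauchy–Schwarz gives
$$\|X_S^j\|_{\rm HS}\le2^{(|S|-1)/2}\|q_j\|_4^2\le2^{(|S|-1)/2}3^D.\tag{7}$$
The right-hand sides sum over $S\ni1$ to $(1+\sqrt2)^{k-1}3^D\le\beta:=9^D$.

**Step 2: replacing the selection by an average.** Fix $A$ and its selection $j(\cdot)$, and put $\pi_j=\gamma\{x:j(x)=j\}$. The polynomial $\langle z,q_j\rangle$ has degree at most $2D$. Hölder's inequality and hypercontractivity give
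$$\mathbb E\langle z(x),q_{j(x)}(x)\rangle^2\le\sum_j\pi_j^{1-1/\ell}\|\langle z,q_j\rangle\|_{2\ell}^2\le(2\ell)^{2D}\sum_j\pi_j^{1-1/\ell}\,\mathbb E\langle z,q_j\rangle^2.$$
Moreover, $\sum_j\pi_j^{1-1/\ell}\le M^{1/\ell}\le e$. Let $\bar K$ be the convex combination of the $K^j$ with weights proportional to $\pi_j^{1-1/\ell}$, and put $\Gamma=e^k(2\ell)^{2D}$. By (6) and the hypothesis on $A$,
$$\langle Z,A\rangle\le\zeta\|Z\|+\big(\Gamma\langle Z,\bar KZ\rangle\big)^{1/2}\quad\text{for all }Z.$$

**Step 3: using few dictionary elements.** Draw $s=\lceil(\Gamma\beta/\zeta^2)^2\rceil$ independent indices with these weights, and let $K$ be the average of their operators. Apply the variance bound for an average in Hilbert space to each component $X_S$. By (7), $\mathbb E\|K-\bar K\|_{\rm op}\le\beta/\sqrt s\le\zeta^2/\Gamma$. Hence one of the at most $M^s$ possible averages $K$ satisfies
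$$\langle Z,A\rangle\le2\zeta\|Z\|+\big(\Gamma\langle Z,KZ\rangle\big)^{1/2}\quad\text{for all }Z.\tag{8}$$

**Step 4: using symmetry.** Put $t=\Gamma/\zeta^2$ and $a=\|e^{-tK}A\|$, and take $Z=e^{-2tK}A$. Then
$$\langle Z,A\rangle=a^2,\qquad\|Z\|\le a,\qquad\langle Z,KZ\rangle\le a^2\sup_{u\ge0}ue^{-2tu}\le a^2/t.$$
Thus (8) gives $a\le3\zeta$.

Let $K_i$ be obtained from $K$ by exchanging tensor factors $1$ and $i$. Since $A$ is symmetric, $\|e^{-tK_i}A\|\le3\zeta$ for every $i$. Put $P=\prod_{i=1}^k(I-e^{-tK_i})$. Each factor is a contraction, so telescoping gives
$$\|A-PA\|\le3k\zeta.$$

By Step 1, the $K_i$ satisfy the hypotheses of Lemma A.1, so $\|P\|_{\rm HS}\le2^k(1+kt\beta)^k$. For each of the at most $M^s$ possible operators $P$, use Sudakov's inequality to cover the image of the unit ball at radius $\zeta$. The same centers cover all the tensors $A$ at radius $4k\zeta$. The logarithm of their number is at most
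$$s\ell+C\,4^k(1+kt\beta)^{2k}\zeta^{-2}\le(\ell/\zeta)^{CkD},$$
where we used $\ell\ge2$ and $k\le D$. ∎

### A.5 Proof of Theorem 5.4

By scaling, assume $B=1$. Decreasing $R$ enlarges the class, so also assume $R=\bar R$.

**Low-degree parts under $\gamma$.** Fix $m\ge2$ and set
$$\varepsilon'=\frac{\varepsilon}{4\sqrt{m+1}},\qquad\eta=\frac{\varepsilon'}{200m},\qquad\zeta=15\eta.$$
Let $1\le k\le m$. Suppose $f_1,\dots,f_N$ are admissible, and their coefficients $A_k(f_i)$ are pairwise more than $\varepsilon'$ apart.

The map $q\mapsto\mathbb E[q\otimes\mathbf H_{k-1}]$ is a contraction from $L^2$, and it sends $q_{f_i}$ to $c_kA_k(f_i)$. By Lemma 5.2, at least half of the tensors $c_kA_k(f_i)$ satisfy the hypothesis of Lemma 5.3 for a common dictionary, with $\ell\le\mathcal E+CD$.

Since $(1-1/m)^{m-1}\ge1/e$, we have $c_k\ge\sqrt{k/(em)}\ge k/(m\sqrt e)$. The tensors are therefore separated by more than $200k\eta/\sqrt e>8k\zeta$. No two lie in the same ball of the cover, so
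$$\log N\le\log2+\big((\mathcal E+CD)/\zeta\big)^{CmD}.$$

A maximal separated family gives an $\varepsilon'$-net for the coefficients of order $k$. The constant coefficients lie in $[-1,1]$ and need at most $3/\varepsilon'$ points. Combining the orders, we can partition the admissible functions into at most
$$\exp\Big(\big((\mathcal E+CD)/\zeta\big)^{CmD}\Big)\tag{9}$$
parts. Within each part, the projections onto degrees at most $m$ differ by at most $2\varepsilon'\sqrt{m+1}=\varepsilon/2$.

**Removing high degrees.** Take $m=\lceil16/\varepsilon^2\rceil$. If $f$ is admissible and locally Lipschitz with $\mathbb E|\nabla f|^2\le1$, its Hermite tail beyond degree $m$ has norm at most $\varepsilon/4$. Two such functions in the same part are therefore within $\varepsilon$. With these choices,
$$\eta\ge c\varepsilon^4,\qquad mD\le C\varepsilon^{-5},\qquad(\mathcal E+CD)/\zeta\le Q^{C\varepsilon^{-4}}.$$
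So (9) gives a partition into at most $\exp(Q^{C\varepsilon^{-9}})$ parts of diameter at most $\varepsilon$.

**Mixtures.** Let the components of $\mu$ have weights $\omega_c>0$. For $f\in\mathcal F_{R,1}$, let $b_c$ be the larger of the adversarial confidence and the root-mean-square gradient of $f\circ\Psi_c$ under $\gamma$. Since each $\Psi_c$ is 1-Lipschitz, $\sum_c\omega_cb_c^2\le2$.

Record the positive integers $n_c=\lfloor r\omega_cb_c^2\rfloor+1$. They sum to at most $3r$, so there are at most $2^{3r}$ possible records. Put $B_c^2=n_c/(r\omega_c)\ge b_c^2$. The function $f\circ\Psi_c/B_c$ is admissible in the span of the coordinates of $\phi\circ\Psi_c$, and has mean-square gradient at most one. Record also its part in the partition above, at diameter $\varepsilon/2$.

Two heads with the same records have squared distance at most $\sum_c\omega_cB_c^2\varepsilon^2/4\le3\varepsilon^2/4$. Choosing one head for each record that occurs proves the theorem. ∎

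## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The logistic loss is 1-Lipschitz in the logit, so passing to the net costs at most $\varepsilon/4$. Clipping at $T=\log(4/\varepsilon)$ increases the loss by at most $\log(1+e^{-T})\le\varepsilon/4$. The clipped losses lie in $[0,T+1]$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical means are within $\varepsilon/4$ of their expectations, provided that
$$n\ge CT^2\varepsilon^{-2}\log(2|\mathcal N|/\delta).$$
On this event, the excess risk is at most $\varepsilon$. Theorem 5.4 bounds $\log|\mathcal N|$, and the remaining factors are absorbed into the exponent because $Q\ge2$. ∎

### B.2 Proof of Theorem 4.2

Take $\mu=\gamma$ and $\sigma(t)=(1+e^{-t})^{-1}$. Suppose $f_1,\dots,f_N\in\mathcal F_{R,2}$ satisfy
$$\|\sigma(f_i)-\sigma(f_j)\|_2>1/10\qquad(i\ne j).\tag{10}$$
Generate labels with $\mathbb P(y=1\mid x)=\sigma(f_i(x))$. Then $f_i$ minimizes the risk, and Pinsker's inequality gives
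$$\mathcal L(g)-\mathcal L(f_i)\ge2\|\sigma(g)-\sigma(f_i)\|_2^2$$
for every predictor $g$. A predictor with excess risk at most $1/200$ therefore identifies $i$.

The Kullback–Leibler divergence between two one-example distributions is at most $\|f_i-f_j\|_2^2/8\le2$. By Fano's inequality, success with probability $3/4$ requires
$$2n+\log2\ge\tfrac34\log N.\tag{11}$$

In dimension $d$, there are $e^{cd}$ unit vectors with pairwise inner products at most $1/2$. For any two unit vectors with inner product at most $1/2$,
$$\|\sin\langle w,\cdot\rangle-\sin\langle w',\cdot\rangle\|_2^2=\tfrac2e\big(\sinh1-\sinh\langle w,w'\rangle\big)>0.69^2.$$
Since $\sigma'\ge0.19$ on $[-1,1]$, the distance after applying $\sigma$ exceeds $0.13$.

**The bound $\log p$.** Take the features $\sin x_1,\dots,\sin x_p$. Each belongs to $\mathcal F_{\infty,2}$, and they satisfy (10). Apply (11) with $N=p$.

**The bound $p^{1/(101R)}$.** For finite $R$, let $J=\lceil100R\rceil$ and $d=\lfloor p^{1/J}\rfloor-1$. If $d$ is below an absolute constant, the preceding bound suffices. Otherwise, take all monomials of degree at most $J$ in $d$ variables. There are at most $(d+1)^J\le p$ of them, and we pad with zero features.

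Let $P$ be the degree-$J$ Taylor polynomial of sine. For a standard normal $Z$, use $\|Z\|_a\le\sqrt a$ and $j!\ge(j/e)^j$ to obtain
$$\Big\|\sup_{|t|\le R}|(P-\sin)(Z+t)|\Big\|_2\le\Big(\frac{e(R+\sqrt{2J+2})}{J+1}\Big)^{J+1}\le2^{-100},$$
$$\|P'(Z)-\cos Z\|_2\le\big(e\sqrt{2/J}\big)^J\le2^{-100}.$$
Thus the heads $P(\langle w,\cdot\rangle)$ lie in $\mathcal F_{R,2}$ and satisfy (10) with $N\ge e^{cd}$. Now use (11) and $J\le101R$.

**The bound $p$ at $R=1$.** Take $d=p$ and $\phi(x)=x$. The heads $\langle w,\cdot\rangle$ lie in $\mathcal F_{1,2}$. The first Hermite coefficient of $\sigma(\langle w,\cdot\rangle)$ is $w\,\mathbb E\sigma'(Z)$. Since $|w-w'|\ge1$ and $\mathbb E\sigma'(Z)\ge0.19\,\mathbb P(|Z|\le1)>0.1$, condition (10) holds with $N\ge e^{cp}$.

Finally, $\log Q\le C(\log p/R+\log\log p)$, so Theorem 4.1 gives the matching upper bound on $\log n^*$. ∎

### B.3 Proof of Theorem 4.3

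We use two further published results.

**Pisier's inequality [9].** For any seminorm $\|\cdot\|_X$ on $\mathbb R^p$ and any $F\in L^2(\gamma;\mathbb R^p)$, the matrix $\tilde A=\mathbb E[F(g)g^\top]$ satisfies
$$(\mathbb E\|\tilde Ag\|_X^2)^{1/2}\le C\log(p+1)\,(\mathbb E\|F(g)\|_X^2)^{1/2}.$$

**Talagrand's comparison theorem [17].** Suppose $Y$ is centered and $\|\langle\theta,Y\rangle\|_{\psi_2}\le a|\theta|$ for all $\theta$. Then $\mathbb E\sup_{\theta\in\Theta}\langle\theta,Y\rangle\le Ca\,w(\Theta)$, where $w(\Theta)$ is the same expected supremum for a standard Gaussian vector.

Let $\Theta=\{\theta:\operatorname{conf}_R(f_\theta)\le B\}$. It is symmetric, and it is bounded because $|A^\top\theta|\le\|f_\theta\|_{L^2(\mu)}$. Define $\|v\|_X=\sup_{\theta\in\Theta}\langle\theta,v\rangle$.

Let $\Pi$ be the orthogonal projection onto the row space of $A$, which has dimension $p$. Set $\tau=\min\{1,R/(10\sqrt p)\}$ and $\rho=\sqrt{1-\tau^2}$. For independent $G,g\sim\gamma$, put
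$$\Delta=\Pi\big((\rho-1)G+\tau g\big),\qquad F(g)=\mathbb E_G\big[(\Phi(G+\Delta)-\Phi(G))\mathbf 1_{|\Delta|\le R}\big].$$
The confidence constraint gives $\|F(g)\|_X\le2B$ for every $g$.

The vector $G+\Delta$ is standard Gaussian. Without the indicator, integration by parts would therefore give $\tilde A=\tau A\Pi=\tau A$. Also $\Delta\sim N(0,2(1-\rho)\Pi)$ and $1-\rho\le\tau^2$. By Cauchy–Schwarz,
$$\|\tilde A-\tau A\|_{\rm op}\le L\tau\big(2\,\mathbb E[\chi_p^2\mathbf 1_{\chi_p^2>50p}]\big)^{1/2}\le4L\tau e^{-2p}\le\frac{L\tau}{2\kappa}.$$
The second inequality uses $u\mathbf 1_{u>50p}\le8e^{u/4-50p/8}$ and $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$.

Hence $\tilde A\tilde A^\top\succeq(L\tau/2\kappa)^2I$. Comparing Gaussian covariances and applying Pisier's inequality,
$$w(\Theta)\le\frac{2\kappa}{L\tau}\,\mathbb E\|\tilde Ag\|_X\le\frac{C\kappa B\log p}{L\tau}.$$

By symmetrization and contraction, the quantity in the theorem is at most $C\,\mathbb E\|n^{-1}\sum_is_i\Phi(G_i)\|_X$, where the $s_i$ are independent random signs. Split $\Phi$ into its mean and its centered part. The mean contributes at most $B/\sqrt n$. By Gaussian concentration, the signed average of the centered parts satisfies the hypothesis of the comparison theorem with $a=CL/\sqrt n$. It therefore contributes at most $CLw(\Theta)/\sqrt n$. The result follows from $1/\tau\le1+10\sqrt p/R$. ∎

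### B.4 Proof of Corollary 4.4

Compose each function with the coordinatewise sign map. This preserves $L^2$ distances and linear dimension. The resulting functions $\tilde f$ are admissible at $R=\log p$, with $\tilde f^\sharp\equiv1$.

Let $G,G'$ be standard Gaussian vectors with correlation $1-1/m$. Their signs differ independently in each coordinate, with probability $\vartheta=\arccos(1-1/m)/\pi\le C/\sqrt m$. Expanding $\mathbb E\tilde f(G)^2-\mathbb E\tilde f(G)\tilde f(G')$ in the Hermite and Walsh bases gives
$$(1-e^{-1})\sum_{k>m}\|A_k(\tilde f)\|^2\le\sum_S\big(1-(1-2\vartheta)^{|S|}\big)\hat f(S)^2\le2\vartheta B^2.$$
For $m=\lceil C(B/\varepsilon)^4\rceil$, the Hermite tail has norm at most $\varepsilon/4$. The partition counted in (9) then has parts of diameter at most $\varepsilon$ on this class. At $R=\log p$, we have $\mathcal E\le C(B,\varepsilon)\log^4p$, and all other parameters in (9) depend only on $B$ and $\varepsilon$. ∎
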